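\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CR}{\textsc{ChainRank}}
\newcommand{\CRX}{\textsc{ChainRank-X}}

\begin{document}
\title[Non-stationary online ranking with unknown click models]
{An optimal regret bound for non-stationary online ranking with unknown click models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online learning to rank, a learner repeatedly displays $K$ out of $L$ items and observes clicks. Algorithms that work without knowing the click model have been analysed for users whose behaviour never changes. We study the problem when both the click model and the best list change over a horizon $T$. We give a polynomial-time algorithm, \CRX, and prove two results. (i) Up to logarithmic factors, its dynamic regret is at most the smaller of $\sqrt{KLST}$ and $\sqrt{KLT}+(K^2LV)^{1/3}T^{2/3}$. Here $S-1$ is the number of changes of the best list and $V$ is the total variation of the click probabilities. The algorithm knows neither, and the first bound allows the click model to change in every round. (ii) Both rates are optimal in all parameters, up to logarithmic factors. As in fair non-stationary bandits, items joined by a chain of unresolved comparisons are treated alike, and discarded items are watched through explicit exploration.
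\end{abstract}

\maketitle

\section{Introduction}
Search engines and recommender systems learn to order items from the clicks of their users. A click depends on the item, on its position and on the other items displayed. This dependence is called the click model. Since it is rarely known, \citet{zoghi} and \citet{toprank} designed algorithms for a large class of click models at once, under the assumption that the model is fixed.

What should such a learner pay when its users change? Traffic, page layout and browsing habits can move every click probability while leaving the best list as it was. One would like to pay nothing for these changes, to pay the least possible amount when the best list does change, and to do so without being told how often that happens. With one position, this is the problem of tracking the best arm of a bandit, solved by \citet{suk} and \citet{abbasi}. For longer lists, the dynamic regret bounds that we know of assume a particular click model and count every change of its parameters \citep{liderijke,wang}.

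There are two obstacles. First, with an unknown click model, clicks compare two items only if the items are displayed symmetrically, and the outcome may depend on the rest of the list. Second, an item that has been moved down is no longer compared with those above it, so its improvement can go unnoticed.

The same two obstacles arise in a problem that looks unrelated. A meritocratically fair bandit algorithm must treat two arms equally until it can separate them. It therefore treats equally all the arms in a chain of overlapping confidence intervals \citep{joseph}. \citet{shaarad} keep such a chain valid in a changing environment. They use the latest samples, leave a margin for drift, and explicitly explore the arms that have left the chain. This scheme resembles ours for ranking, where equal treatment is required by the statistics of the problem.

\subsection*{Contributions}
We determine the minimax dynamic regret of online ranking with an unknown click model, up to logarithmic factors, for both abrupt and gradual change. One algorithm attains both rates with no knowledge of the non-stationarity. Even restarting TopRank \citep{toprank} at the true change points of a piecewise stationary environment gives, by its published analysis, a bound that is larger by a factor of $K$.

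The proof has two parts. The first relaxes equal treatment slightly at each link of a chain, and obtains regret $\tilde O(\sqrt{KLn})$ on any $n$ rounds that share a best list, however the click model varies. The second detects changes of the best list by comparing learners of different ages on the same stretch of time.

\section{Preliminaries}
Let $1\le K\le L$ and $L\ge2$, and write $[n]=\{1,\dots,n\}$. A \emph{ranking} is a permutation $a$ of $[L]$, where $a(k)$ is the item in position $k$. We write $\sigma_{ij}a$ for $a$ with items $i$ and $j$ exchanged. A \emph{click model} is a function $v$ that assigns a number $v(a,k)\in[0,1]$ to each ranking $a$ and position $k\in[K]$.

In round $t\in[T]$ the learner chooses a ranking $A_t$ and observes clicks $C_t\in\{0,1\}^K$. Given the past and $A_t=a$, the law of $C_t$ depends only on $t$ and $a$. These laws are fixed in advance and have means $v_t(a,k)$. Clicks within a round may be arbitrarily dependent. The dynamic regret is
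\[
R(T)=\E\sum_{t=1}^T g_t(A_t),\qquad
g_t(a)=\max_{a'}\sum_{k=1}^K v_t(a',k)-\sum_{k=1}^K v_t(a,k).
\]

\begin{definition}[Consistency]\label{def:cons}
A \emph{list} is a sequence $\pi=(\pi(1),\dots,\pi(K))$ of distinct items. A click model $u$ is \emph{consistent} with $\pi$ if there are numbers $u_1^*,\dots,u_K^*$ such that, for all rankings $a$ and all $k,r\in[K]$,
\begin{enumerate}[(i)]
\item $u(a,k)\ge u(\sigma_{ij}a,k)$ if $a(k)=i=\pi(r)$ and $j\notin\{\pi(1),\dots,\pi(r)\}$;
\item $u(a,k)\ge u_k^*$ if $a(k)=\pi(k)$;
\item $\sum_k u(a,k)\le\sum_k u_k^*$.
\end{enumerate}
\end{definition}

These conditions follow from Assumptions 3, 4 and 2 of \citet{toprank} respectively, with $\pi$ the $K$ most attractive items in order. They therefore cover the document-based, position-based and cascade models. Nothing is assumed about how two items outside $\pi$ compare. By (ii) and (iii), every ranking that begins with $\pi$ is optimal. Exchanging $a(k)$ with $\pi(k)$ and using (i) and (ii) gives
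\begin{equation}\label{eq:top}
u(a,k)\ge u_k^*\quad\text{whenever } a(k)\in\{\pi(1),\dots,\pi(k)\}.
\end{equation}

When each $v_t$ is consistent with a list $\pi_t$, we put
\[
S=1+\sum_{t<T}\ind{\pi_{t+1}\ne\pi_t},\qquad
V=\sum_{t<T}\|v_{t+1}-v_t\|_\infty .
\]
The following notion handles both quantities.

\begin{definition}[Stable interval]
An interval $I\subseteq[T]$ is \emph{stable} if there are a list $\pi$ and click models $u_t$ consistent with $\pi$ such that $\|v_t-u_t\|_\infty\le\sqrt{L/(K|I|)}$ for all $t\in I$.
\end{definition}

Single rounds are stable, and so are subintervals of stable intervals. Throughout,
\[
\Lambda=\lceil2\ln(LT)\rceil+1,\qquad D=192\Lambda^2,\qquad Q=4D\Lambda .
\]
Thus $\Lambda\ge3$ and $e^{-\Lambda}\le(LT)^{-2}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\Lambda$.

\section{\CRX{} Algorithm}\label{sec:alg}
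We first build a learner, \CR$(n)$, for a stable stretch of at most $n\le T$ rounds, and then add exploration. Its learning rate and its margin for drift are
\[
\eta=\Lambda^3\sqrt{K/(Ln)},\qquad \varepsilon=\min\bigl\{1,\sqrt{L/(Kn)}\bigr\}.
\]

The learner keeps a strict partial order $\succ$ on the items, initially empty. We read $i\succ j$ as ``$i$ has been placed above $j$''. Two distinct items are \emph{linked} if they are incomparable. Links play the part of overlapping confidence intervals, and $\dist$ is the distance in the graph of links. We call the connected components \emph{clusters}. They are totally ordered by $\succ$ (Lemma~\ref{lem:geom}), so each occupies its own range of positions.

The top cluster corresponds to the active set of a fair bandit algorithm. Shuffling each cluster uniformly would make all comparisons valid, but a cluster can contain a very long chain. We let the treatment of items change a little at each link.

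\begin{definition}[Heights, levels and anchors]
The \emph{height} $x_l$ of item $l$ is $1/D$ times its distance from the set of $\succ$-maximal items of its cluster. List the clusters in order, each sorted by increasing height, and let $H_k$ be the height found in position $k$. The \emph{level} of position $k$ is $y_k=\lfloor H_k\rfloor$. Its set of \emph{anchors} is
\[
\Gamma_k=\{r\le k:\ \text{positions $r,k$ belong to one cluster and } y_r\ge y_k-\Lambda\}.
\]
We write $\gamma_k=|\Gamma_k|$ and $B(i)=\{j:\dist(i,j)\le Q\}$.
\end{definition}

In each round, every item $l$ draws an independent \emph{key} $z_l$ with density $f_l(s)=\frac12e^{-|s-x_l|}$. Let $f(z)=\prod_lf_l(z_l)$. The displayed ranking $A=A_z$ lists the clusters in order and sorts each by increasing key. Let $Z_k$ be the key in position $k$, and let $\chi_k=\ind{Z_k\le y_k+\Lambda+1}$. Permuting the keys inside a cluster changes neither $Z_k$ nor $\chi_k$.

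Suppose that a poor item $j$ is in position $k$, and that $P=(l_0,\dots,l_d)$ is a shortest path from $j=l_0$ to a good item $i=l_d$. Let $\Psi_{P,q}$ be the map that exchanges the keys of $l_0$ and $l_1$, then those of $l_1$ and $l_2$, and so on for $q$ steps. It brings $l_q$ to position $k$. The loss in that position is then split into one difference per link, and we set up a test for each difference.

A \emph{test} is a tuple $\tau=(i,j,r,l,l')$, where $i,j,l\ne l'$ are items and $r\in[K]$ is a guess of the place of $i$ in the best list. It looks for evidence that $l'$ should be placed above $l$. Let $\mathcal P=\mathcal P(j,i)$ be the set of shortest paths from $j$ to $i$ if $j\in B(i)\setminus\{i\}$, and the empty set otherwise. Let $\phi(\tau)$ be the fraction of these paths that step from $l$ to $l'$, with $\phi(\tau)=0$ if there are none. The \emph{price} of the test is
\[
p(\tau)=\text{the largest value of }\frac{\phi(\tau)}{|B(i)|}\text{ up to and including the current round.}
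\]
If $\phi(\tau)=0$, the test records $X=0$. Otherwise let $q=\dist(j,l)$. Let $\mathcal P_k$ consist of the paths in $\mathcal P$ that step from $l$ to $l'$ and have $x_{l_0},\dots,x_{l_q}\ge y_k-1$. For $k\in[K]$ define
\begin{align}
w_k(z)&=\frac1{|\mathcal P|}\sum_{P\in\mathcal P_k}\frac{f(\Psi_{P,q}^{-1}z)}{f(z)},\notag\\
\bar\lambda_k(z)&=\frac{\eta}{p(\tau)}\,\frac{\ind{r\in\Gamma_k}}{\gamma_k}\,\chi_k\,w_k(z)\,\ind{A_z(k)=l},\label{eq:stake}
\end{align}
and $\lambda_k=\min\{\bar\lambda_k,1/8\}$. With $z'$ denoting $z$ after exchanging the keys of $l$ and $l'$, the test records
\begin{equation}\label{eq:X}
X=\sum_{k=1}^K\Bigl[\lambda_k(z')\frac{f(z')}{f(z)}\,(C_{tk}-\varepsilon)-\lambda_k(z)\,(C_{tk}+\varepsilon)\Bigr].
\end{equation}
The test fires when the sum of $\ln(1+X)$ over some window of its latest records reaches $3\Lambda$. Algorithm~\ref{alg:base} lists the steps.

\begin{algorithm}[ht]
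\DontPrintSemicolon
\caption{\CR$(n)$}\label{alg:base}
Start with the empty order and with $W(\tau)=0$ for every test $\tau$\;
\ForEach{round}{
 Compute the clusters, heights, anchors and prices\;
 Draw keys $z$, display $A_z$ and observe the clicks\;
 For every test, set $W(\tau)\leftarrow\max\{W(\tau),0\}+\ln(1+X)$ using \eqref{eq:X}\;
 \ForEach{test $\tau=(i,j,r,l,l')$ with $W(\tau)\ge3\Lambda$}{
  If $l,l'$ are still linked, add $l'\succ l$ and take the transitive closure\;
 }
}
\end{algorithm}

\CR{} never withdraws a decision. To notice a change, we occasionally start a fresh copy, which begins by treating all items equally. Copies that are alive together share the rounds at random. If a short-lived copy collects far more clicks than a longer-lived one, everything is restarted.

Algorithm~\ref{alg:main} makes this precise. A \emph{dyadic interval of scale $h$} is one of the consecutive pieces of length $2^h$ into which a block is cut. We set
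\[
N=\lfloor\log_2T\rfloor+1,\qquad c=C_0\Lambda^9\sqrt{KL},\qquad\theta=4N^4c,
\]
where $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:base}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\CR{} with exploration (\CRX)}\label{alg:main}
\textbf{Given:} $K$, $L$ and the horizon $T$. One \emph{epoch} is as follows.\;
\For{$\nu=0,1,2,\dots$}{
 Begin a block of nominal length $n=2^\nu$\;
 Activate each dyadic interval $J$ of the block independently with probability $\sqrt{|J|/n}$, and give it a fresh copy of \CR$(|J|)$\;
 \ForEach{round $t$ of the block}{
  Draw $U_t$ uniformly from $\{0,\dots,N-1\}$\;
  \eIf{an active interval of scale $U_t$ contains $t$}{
   Play and update its copy\;}{
   Play the copy of the whole block, without updating it\;}
  \ForEach{pair $J\subsetneq J'$ of active intervals, of scales $h<h'$, such that $J$ ends at $t$}{
   $Y_{J,J'}\leftarrow N\sum_{s\in J}\bigl(\ind{U_s=h}-\ind{U_s=h'}\bigr)\sum_kC_{sk}$\;
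   If $Y_{J,J'}\ge2\theta\sqrt{|J|}$, raise an \emph{alarm} and begin a new epoch in round $t+1$\;
  }
 }
}
\end{algorithm}

Our first result bounds the regret, and the second shows that the bound cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:upper}
For every environment and every partition of $[T]$ into stable intervals $I_1,I_2,\dots$, the regret of \CRX{} satisfies
\[
R(T)=O\Bigl(\Lambda^{14}\sum_s\sqrt{KL|I_s|}\Bigr).
\]
In particular, if each $v_t$ is consistent with a list $\pi_t$, then
\[
R(T)=\tilde O\Bigl(\min\Bigl\{\sqrt{KLST},\ \sqrt{KLT}+(K^2LV)^{1/3}T^{2/3}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for $L\ge32$, $K\le L$, $T\ge2$ and every algorithm. In both parts, each $v_t$ is consistent with some list.
\begin{enumerate}[(i)]
\item For every $S\in[T]$ there is an environment with at most $S-1$ changes of the list in which $R(T)\ge c_0\min\{KT,\sqrt{KLST}\}$.
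\item For $\sqrt{L/(KT^3)}\le\rho\le K/L$ there is an environment with $\|v_{t+1}-v_t\|_\infty\le\rho$ for all $t$, and so $V\le\rho T$, in which $R(T)\ge c_0(K^2L\rho)^{1/3}T$.
\end{enumerate}
\end{theorem}

\begin{remark}
Each round takes polynomially many arithmetic operations. A copy has at most $L^5$ tests. The ratio in $w_k$ equals
\[
\frac{f_j(z_l)}{f_l(z_l)}\prod_{s<q}\frac{f_{l_{s+1}}(z_{l_s})}{f_{l_s}(z_{l_s})},
\]
so both $\phi$ and $w_k$ can be computed by dynamic programming over shortest paths.
\end{remark}

\section{Discussion}
In the slowly varying environment of \citet{shaarad}, the means move by at most $T^{-\kappa}$ per round. Under this condition Theorem~\ref{thm:upper} gives $\tilde O(\sqrt{KLT}+(K^2L)^{1/3}T^{1-\kappa/3})$, without knowledge of $\kappa$. For $K=1$, it recovers the known rate $\tilde O(\sqrt{LST})$ for an unknown number of best-arm switches. For a fixed click model it gives $\tilde O(\sqrt{KLT})$, which meets the lower bound of \citet{toprank}.

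\subsection{On Chaining}
The key densities of linked items differ by a factor of at most $e^{1/D}$. This is close enough to equal treatment for an exchange of the two items to be evaluated with little variance. On the other hand, items more than $Q$ links apart are almost never displayed in the wrong order. So only chains of polylogarithmic length contribute to the regret.

\subsection{On Exploration}
A block of length $n$ spends about $\sqrt{KLn}$ regret on fresh copies of each scale. Short copies find large changes and long copies find small ones. Two copies are always compared on the same interval, with the rounds shared at random. A change in click probabilities that affects both copies equally therefore cancels in expectation.

\subsection{On Sublinearity}
The trivial bound on the regret is $KT$. Up to logarithmic factors, our bounds are smaller exactly when $S\ll KT/L$ or $V\ll KT/L$, provided that $T\gg L/K$. Thus the environment must remain stable for longer than the $L/K$ rounds needed to display every item once.

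\section{Proofs for Theorems \ref{thm:upper} and \ref{thm:lower}}

\subsection{Proof of Theorem \ref{thm:upper}}
We first analyse one copy of \CR$(n)$. It is run on a fixed sequence of at most $n$ rounds, whose models are within $\sqrt{L/(Kn)}$, and hence within $\varepsilon$, of models consistent with one list $\pi$. Rename the items so that $\pi(r)=r$ for $r\in[K]$. Call the order \emph{sound} if $j\succ i$ and $i\le K$ imply $j<i$. Relations are only added, so the rounds that begin with a sound order form an initial segment.

In statements about a single round, $v$ is its click model, $u$ is the nearby consistent model, and $\E$ is conditional on the past. Lemmas \ref{lem:geom}, \ref{lem:second} and \ref{lem:price} are proved in the Appendix.

\subsubsection{Shape of the chains}
\begin{lemma}\label{lem:geom}
The clusters are totally ordered by $\succ$. Moreover:
\begin{enumerate}[(a)]
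\item If $i,j$ lie in one cluster, then $\dist(i,j)\le D|x_i-x_j|+2$, and every item $l$ on a shortest path between them has $x_l\le\max\{x_i,x_j\}+1$.
\item Let the order be sound and $k\in[K]$. Every item $i\in\Gamma_k$ lies in the cluster of position $k$ and has $y_k-\Lambda-1\le x_i\le y_k+1$. Every item $l$ of that cluster with $x_l<y_k-1$ has $l\le k$.
\end{enumerate}
\end{lemma}

\subsubsection{Validity of the tests}
For a test $\tau=(i,j,r,l,l')$ write $\delta_k=u(\sigma_{ll'}A,k)-u(A,k)$.

\begin{lemma}\label{lem:test}
Every test satisfies $|X|\le1/2$ and
\begin{equation}\label{eq:test}
\sum_k\E[\bar\lambda_k\delta_k]\le\E\ln(1+X)+14\sum_k\E\bar\lambda_k^2+4\varepsilon\sum_k\E\bar\lambda_k .
\end{equation}
With probability at least $1-1/(LT)$, the order is sound throughout the run.
\end{lemma}

Here and below, $\bar\lambda_k=\lambda_k=0$ when $\phi(\tau)=0$.

\begin{proof}
If $\phi(\tau)>0$, then $l,l'$ are linked, so $f(z')/f(z)\le e^{2/D}\le2$. At most one $k$ has $\lambda_k(z)\ne0$, and the same holds for $z'$. This gives $|X|\le1/2$. Since $A_{z'}=\sigma_{ll'}A_z$, the substitution $z\mapsto z'$ in the first term of \eqref{eq:X} gives
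\[
\E X=\sum_k\E\bigl[\lambda_k\bigl(v(\sigma_{ll'}A,k)-v(A,k)-2\varepsilon\bigr)\bigr],
\qquad \E X^2\le12\sum_k\E\lambda_k^2 .
\]
Consequently
\begin{equation}\label{eq:mean}
\sum_k\E[\lambda_k(\delta_k-4\varepsilon)]\le\E X\le\sum_k\E[\lambda_k\delta_k].
\end{equation}
Now \eqref{eq:test} follows from the left inequality, because $\ln(1+X)\ge X-X^2$, $|\delta_k|\le1$ and $0\le\bar\lambda_k-\lambda_k\le2\bar\lambda_k^2$.

Taking the transitive closure preserves soundness. So soundness can be lost only when a test with $l\le K$ and $l<l'$ fires. For such a test, Definition~\ref{def:cons}(i) gives $\delta_k\le0$ whenever $A(k)=l$, so $\E X\le0$ in every round by \eqref{eq:mean}. The product of $1+X$ from any fixed starting round is thus a non-negative supermartingale. By Ville's inequality it reaches $e^{3\Lambda}$ with probability at most $e^{-3\Lambda}$. The statistic $W(\tau)$ is the largest sum of $\ln(1+X)$ over a window ending in the current round. A union bound over tests and starting rounds gives $L^5Te^{-3\Lambda}\le1/(LT)$.
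\end{proof}

\subsubsection{Regret on a stable stretch}
Let $\mathcal T$ be the set of tests whose guess is right, that is, $r=i\le K$.

\begin{lemma}\label{lem:route}
If the order is sound, then
\[
\sum_k\E[u_k^*-u(A,k)]\le KLe^{-\Lambda}+\sum_{\tau\in\mathcal T}\frac{p(\tau)}\eta\sum_k\E[\bar\lambda_k\delta_k]
\]
and $\sum_{\tau\in\mathcal T}\frac{p(\tau)}\eta\sum_k\E\bar\lambda_k\le KQ$.
\end{lemma}

\begin{proof}
Fix $k\in[K]$ and $i\in\Gamma_k$. With probability at least $1-Le^{-\Lambda}$, every key is within $\Lambda$ of its item's height. In that case $|Z_k-H_k|\le\Lambda$, so $\chi_k=1$ and $|x_{A(k)}-H_k|\le2\Lambda$. Lemma~\ref{lem:geom} then gives $\dist(i,A(k))\le D(3\Lambda+2)+2\le Q$. By \eqref{eq:top}, the case $A(k)=i$ contributes nothing positive. Hence
\[
\E[u_k^*-u(A,k)]\le Le^{-\Lambda}+\sum_{j\in B(i)\setminus\{i\}}\E\bigl[\chi_k\ind{A(k)=j}(u_k^*-u(A,k))\bigr].
\]

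Take $P=(l_0,\dots,l_d)\in\mathcal P(j,i)$. Let $q^*$ be the first index with $x_{l_q}<y_k-1$, or $d$ if there is none. Then $l_{q^*}\le k$, by Lemma~\ref{lem:geom}(b) or because $i\le k$. Write $A^q$ for the ranking with keys $\Psi_{P,q}z$. If $A(k)=j$, then $A^q(k)=l_q$, so \eqref{eq:top} gives
\[
u_k^*-u(A,k)\le u(A^{q^*},k)-u(A^0,k)=\sum_{q<q^*}\bigl[u(\sigma_{l_ql_{q+1}}A^q,k)-u(A^q,k)\bigr].
\]
Multiply by $\chi_k\ind{A(k)=j}$ and take expectations. After the substitution $z\mapsto\Psi_{P,q}^{-1}z$, the $q$th term is exactly
\[
\E\Bigl[\chi_k\frac{f(\Psi_{P,q}^{-1}z)}{f(z)}\ind{A(k)=l_q}\bigl(u(\sigma_{l_ql_{q+1}}A,k)-u(A,k)\bigr)\Bigr].
\]
Average over $P$, sum over $j$, average over $i\in\Gamma_k$ and sum over $k$. The condition $q<q^*$ says precisely that $P\in\mathcal P_k$ for the test $(i,j,i,l_q,l_{q+1})$. Grouping the terms by test and using \eqref{eq:stake} gives the first claim.

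For the second claim, reverse the grouping and the substitution with each difference replaced by $1$. Each term becomes $\E[\chi_k\ind{A(k)=j}]$. A path has at most $Q$ terms, and the probabilities sum to at most $1$ over $j$.
\end{proof}

The regrouping above is an identity. This matters because the difference across a link between two items outside $\pi$ may have either sign, and the sign may change from round to round. It remains to bound the second moments and the prices.

\begin{lemma}\label{lem:second}
If the order is sound, then $\sum_{\tau\in\mathcal T}\frac{p(\tau)}\eta\sum_k\E\bar\lambda_k^2=O(\eta\Lambda^6L)$.
\end{lemma}

\begin{lemma}\label{lem:price}
At all times, $\sum_{\tau\in\mathcal T}p(\tau)=O(\Lambda^{11}K)$.
\end{lemma}

\begin{lemma}\label{lem:base}
There is an absolute constant $C_0\ge1$ such that the expected regret of the copy is at most $C_0\Lambda^9\sqrt{KLn}=c\sqrt n$.
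\end{lemma}

\begin{proof}
By Definition~\ref{def:cons}(iii), the regret of a round is at most $2K\varepsilon+\sum_k(u_k^*-u(A,k))$. By Lemmas \ref{lem:test}, \ref{lem:route} and \ref{lem:second}, its conditional expectation in a round with a sound order is at most
\[
\frac1\eta\sum_{\tau\in\mathcal T}p(\tau)\,\E\ln(1+X)+O\bigl(\eta\Lambda^6L+\varepsilon KQ+KLe^{-\Lambda}\bigr).
\]
Once $W(\tau)$ reaches $3\Lambda$, the link of $\tau$ is gone and all later records are zero. So $W(\tau)\le3\Lambda+1$ always. Let $t^*$ be the last round that begins with a sound order. The price $p_t$ of a test does not decrease with $t$. With $p_0=0$ we get, on every sample path,
\[
\sum_{t\le t^*}p_t\ln(1+X_t)=\sum_{s\le t^*}(p_s-p_{s-1})\sum_{t=s}^{t^*}\ln(1+X_t)\le(3\Lambda+1)\,p_{t^*}.
\]
Both $p_t$ and the event $\{t\le t^*\}$ are determined before round $t$. Rounds after $t^*$ cost at most $Kn/(LT)\le1$ in expectation. By Lemma~\ref{lem:price}, the expected regret is
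\[
O\bigl(\Lambda^{12}K/\eta+\eta\Lambda^6Ln+\Lambda^3\varepsilon Kn+1\bigr)=O\bigl(\Lambda^9\sqrt{KLn}\bigr).\qedhere
\]
\end{proof}

\subsubsection{False alarms}
We turn to Algorithm~\ref{alg:main}. A block of nominal length $n$ begins in the $n$th round of its epoch. So $n\le T$, and an epoch has at most $N$ blocks.

Fix a block and condition on the history before it. For the analysis, let it continue to its nominal end, or to $T$, regardless of alarms. Given the draws $(U_t)$ and the activations, the copies evolve independently, and each is updated on a fixed set of rounds. Lemma~\ref{lem:base} can therefore be applied to each of them.

Let $\bar g_t^{\,h}$ be the mean of $g_t$ under the distribution held, at the start of round $t$, by the active copy of scale $h$. Set it to $0$ if there is no such copy. For a set of rounds $J$, put $G_J^h=\sum_{t\in J}\bar g_t^{\,h}$. For an active interval $J$ of scale $h$, put
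\[
F_J=N\sum_{t\in J}\ind{U_t=h}\,g_t(A_t)\ge0 .
\]
Let $J\subsetneq J'$ be active, of scales $h<h'$, with $J\subseteq[T]$. If $\mu_t$ is the best expected number of clicks in round $t$, then the contribution of that round to $Y_{J,J'}+F_J$ has conditional mean $\mu_t-(\mu_t-\bar g_t^{\,h'})=\bar g_t^{\,h'}$. So $Y_{J,J'}+F_J-G_J^{h'}$ is a sum of martingale differences bounded by $2NK$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:azuma}
\bigl|Y_{J,J'}+F_J-G_J^{h'}\bigr|\le\theta\sqrt{|J|}
\end{equation}
for all such pairs. There are at most $2TN$ pairs and $\theta\ge4NK\Lambda$. Azuma's inequality gives
\[
\Pb(\mathcal E^c)\le4TNe^{-2\Lambda^2}\le(LT)^{-2}\le1/(4N).
\]

\begin{lemma}\label{lem:false}
An epoch that begins in a stable interval $I$ raises an alarm in $I$ with conditional probability at most $1/2$.
\end{lemma}

\begin{proof}
Consider a block of this epoch that begins in $I$, so that $n\le|I|$. Let $I'$ be its part inside $I$. Every copy that is alive in $I'$ begins in $I$ and has horizon at most $|I|$. A copy of length $m$ is updated with probability $1/N$ in each round of its interval. By Lemma~\ref{lem:base}, if it is active, its expected contribution to $G_{I'}^{h'}$ is at most $Nc\sqrt m$, where $m=2^{h'}$. Hence
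\[
\E G_{I'}^{h'}\le\frac nm\sqrt{\frac mn}\,Nc\sqrt m=Nc\sqrt n .
\]
On $\mathcal E$, an alarm in $I$ requires an active $J\subseteq I'$ and a larger scale $h'$ with $G_J^{h'}\ge\theta\sqrt{|J|}$. The activation of $J$ is independent of $G_J^{h'}$. By Markov's inequality, the probability of this is at most
\[
\sum_{h<h'}\ \sum_{J\subseteq I'\text{ of scale }h}\sqrt{\frac{|J|}n}\,\frac{\E G_J^{h'}}{\theta\sqrt{|J|}}\le\frac{N^3c}\theta=\frac1{4N}.
\]
Add $\Pb(\mathcal E^c)$ and sum over at most $N$ blocks.
\end{proof}

\subsubsection{Regret before an alarm}
Fix a partition into stable intervals $I_s$.

\begin{lemma}\label{lem:block}
Let $\mathcal B$ be the set of rounds actually played in a block of nominal length $n$. Given the history before the block, its expected regret is
\[
O\Bigl(N\theta\,\E\Bigl[\sqrt n+\sum_s\sqrt{|\mathcal B\cap I_s|}\Bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
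Every ranking is drawn from the distribution of an active copy, and $\{t\in\mathcal B\}$ is determined before round $t$. So the expected regret is at most $\sum_{h'}\E G_{\mathcal B}^{h'}$. We fix $h'$ and bound one term.

Let $\Xi$ be the sum of $\sqrt{|J'|}$ over the active intervals $J'$ of scale $h'$. Then $\E\Xi=\sqrt n$. A \emph{cell} is a non-empty intersection of such a $J'$ with some $I_s$. A dyadic interval $J$ is \emph{heavy} if it lies in a cell and $G_J^{h'}>4\theta\sqrt{|J|}$. Single rounds are not heavy, as $\theta\ge K$.

Condition on $(U_t)$ and on the activations and runs at scale $h'$. This determines the heavy intervals. Say that a heavy $J$ of scale below $h'$ \emph{succeeds} if it is active and $F_J\le\theta\sqrt{|J|}$. Such a $J$ is stable, so $F_J$ has conditional mean at most $Nc\sqrt{|J|}$ when $J$ is active. The successes are thus independent, with probabilities $s_J\ge\frac12\sqrt{|J|/n}$. By \eqref{eq:azuma}, on $\mathcal E$ the block stops no later than the end of any successful interval.

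Order these heavy intervals by their last round. The sum of $s_J$ up to the first success has expectation at most $1$. So the sum of $\sqrt{|J|}$ up to the first success, which we call $\Xi'$, has $\E\Xi'\le2\sqrt n$. Let $t_1$ be the last round of $\mathcal B$. On $\mathcal E$, a heavy interval that meets $\mathcal B$ has scale $h'$, or precedes the first success, or contains $t_1$. Therefore
\begin{equation}\label{eq:heavy}
\sum_{J\text{ heavy, meeting }\mathcal B}\sqrt{|J|}\le\Xi+\Xi'+4\sqrt n .
\end{equation}

Split each cell that meets $\mathcal B$ into maximal dyadic intervals. There are at most two of each scale, so the square roots of their lengths sum to at most $7\sqrt{|\text{cell}|}$. Each $I_s$ contains at most two cells that are not a whole $J'$, and only one $I_s$ meeting $\mathcal B$ can extend beyond $t_1$. Thus
\begin{equation}\label{eq:cells}
\sum_{\text{cells meeting }\mathcal B}\sqrt{|\text{cell}|}\le\Xi+2\sqrt n+2\sum_s\sqrt{|\mathcal B\cap I_s|}.
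\end{equation}
Now halve the heavy intervals that meet $\mathcal B$, and repeat until none is left. This covers the rounds of $\mathcal B$ that lie in cells by intervals $J$ with $G_J^{h'}\le4\theta\sqrt{|J|}$. Each of them is a maximal dyadic interval of a cell, or half of a heavy interval that meets $\mathcal B$. So, on $\mathcal E$, $G_{\mathcal B}^{h'}$ is at most $28\theta$ times the sum of the right sides of \eqref{eq:heavy} and \eqref{eq:cells}. The event $\mathcal E^c$ contributes at most $KT(LT)^{-2}\le1$. Take expectations and sum over $h'$.
\end{proof}

\subsubsection{Completing the proof}
Let $E$ be the set of rounds of an epoch. The nominal lengths of its blocks are distinct powers of two, none exceeding $|E|$. Their square roots sum to at most $4\sqrt{|E|}\le4\sum_s\sqrt{|E\cap I_s|}$. Among its blocks that meet $I_s$, all but the first and the last are complete and lie in $I_s$. So $\sum_{\mathcal B}\sqrt{|\mathcal B\cap I_s|}\le6\sqrt{|E\cap I_s|}$. Lemma~\ref{lem:block} now gives
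\[
R(T)=O\Bigl(N\theta\sum_s\sqrt{|I_s|}\;\E[\text{number of epochs meeting }I_s]\Bigr).
\]
By Lemma~\ref{lem:false}, at most $2$ epochs begin in $I_s$ in expectation, so at most $3$ meet it. Since $N\theta=O(\Lambda^{14}\sqrt{KL})$, the first claim follows.

The $S$ intervals on which $\pi_t$ is constant are stable, and the Cauchy--Schwarz inequality gives $\sum_s\sqrt{|I_s|}\le\sqrt{ST}$.

For the bound in $V$, cut $[T]$ from left to right into maximal stable intervals, of lengths $n_1,\dots,n_{M+1}$. For $s\le M$, the interval $I_s$ together with the next round is not stable. Its first model is consistent with a list, so the variation over its $n_s$ steps exceeds $\sqrt{L/(K(n_s+1))}\ge\sqrt{L/(2Kn_s)}$. Hence $\sum_{s\le M}n_s^{-1/2}\le V\sqrt{2K/L}$. By H\"older's inequality,
\[
\sum_{s\le M}\sqrt{n_s}\le\Bigl(\sum_{s\le M}n_s\Bigr)^{2/3}\Bigl(\sum_{s\le M}n_s^{-1/2}\Bigr)^{1/3}\le T^{2/3}V^{1/3}(2K/L)^{1/6}.
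\]
The last interval adds at most $\sqrt T$. Multiplying by $\sqrt{KL}$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We combine the grouped instance of \citet{toprank} with independent segments, as in \citet{besbes}. Let $K'=\min\{K,\lfloor L/32\rfloor\}$ and $m=\lfloor L/K'\rfloor$. Then $K'\ge K/64$ and $m\ge\max\{32,L/(2K)\}$. Form $K'$ disjoint groups of $m$ items.

In a segment of $n$ rounds, choose one special item in each group, uniformly and independently. In the $t$th round of the segment, special items have $\alpha_t=\frac12+\Delta_t$ and all other items have $\alpha_t=\frac12$. Clicks are independent, with means $\alpha_t(a(k))\ind{k\le K'}$. This model is consistent with any list sorted by $\alpha_t$. Suppose that
\begin{equation}\label{eq:cond}
0\le\Delta_t\le\Delta\le\tfrac14,\qquad \Omega:=\sum_t\Delta_t\ge\tfrac12n\Delta,\qquad n\Delta^2\le\tfrac m{96}.
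\end{equation}
We claim that the expected regret in the segment is at least $K'n\Delta/8$.

Say that an item is shown if it is in one of the first $K'$ positions. Fix a group, the earlier history and the special items of the other groups. Call a round \emph{early} if the items of this group have been shown at most $4n$ times in total in the segment, that round included. This is known before the clicks of the round. Let $n_i$ be the number of early rounds in which item $i$ is shown, and let $\Omega_i\le\min\{\Omega,\Delta n_i\}$ be the sum of $\Delta_t$ over them.

Let $\Pb_i$ be the law of the early rounds when $i$ is special, and $\Pb_0$ their law when the group has no special item. The chain rule gives $\mathrm{KL}(\Pb_0\|\Pb_i)\le3\Delta^2\E_0n_i$. Since $\sum_in_i\le4n$, the inequalities of Pinsker and Jensen give
\[
\frac1m\sum_i\E_i\Omega_i\le\frac{4n\Delta}m+\Omega\sqrt{\frac{6n\Delta^2}m}\le\frac\Omega2 .
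\]
At most $K'/4$ groups have a round that is not early. So the learner's expected gain over the baseline of $\frac12$ per position is at most $K'\Omega/2+K'\Omega/4$. The best ranking gains $K'\Omega$, which proves the claim.

For (i), use $S$ segments of length $n=\lfloor T/S\rfloor$, with $\Delta_t=\Delta=\min\{\frac14,\sqrt{m/(96n)}\}$. Keep the last model in any remaining rounds.

For (ii), let $n_0=(L/K)^{1/3}\rho^{-2/3}$, which lies in $[1,T]$. Let $n$ be the largest even integer not exceeding $\max\{n_0,2\}$, so that $n_0/2\le n\le\min\{2n_0,T\}$. Use $\lfloor T/n\rfloor$ segments with
\[
\Delta=\tfrac1{20}(L\rho/K)^{1/3},\qquad\Delta_t=\tfrac{2\Delta}n\min\{t-1,\,n-t+1\},
\]
and set $\alpha_t=\frac12$ afterwards. Then \eqref{eq:cond} holds, and every step changes the model by at most $2\Delta/n\le\rho$.

In both cases the segments cover at least $T/2$ rounds. The regret, averaged over the special items, is at least $K'T\Delta/16$, which has the stated order. Some fixed choice of special items attains it. \qed

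\section{Related work}
Stochastic online ranking was first studied in specific click models, such as the cascade model \citep{kveton} and the position-based model \citep{lagree}. \citet{zoghi} treated a class that contains both. \citet{toprank} weakened their assumptions, and proved an upper bound of order $\sqrt{K^3LT\log T}$ and a lower bound of order $\sqrt{KLT}$. Our model, and the idea of refining a partial order by pairwise tests, are taken from them. RecurRank \citep{recurrank} has regret $O(K\sqrt{LT\log(LT)})$ without features, under a different set of assumptions. All these results concern a fixed click model.

For abruptly changing cascade models, \citet{liderijke} analysed discounted and sliding-window algorithms, and \citet{wang} used change-point detection. Their bounds count all changes of the attraction probabilities. Ours apply to unknown click models and count only changes of the best list.

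Randomly scheduled replays at many scales are due to \citet{auer} and \citet{chen}. \citet{weiluo} turned them into a reduction for optimistic base algorithms, and our doubling blocks and activation probabilities follow theirs. Their guarantees depend on the number of changes, or on the variation, of the reward function. Both can be linear in $T$ while the best list stays fixed. \citet{suk} and \citet{abbasi} removed this dependence for multi-armed bandits by estimating the gaps between individual arms. Algorithm~\ref{alg:main} compares whole learners instead, and uses only their expected regret.

Chaining was introduced for fair bandits by \citet{joseph}. Its combination with recent samples, a drift margin and explicit exploration is due to \citet{shaarad}, and our tests use a similar margin. Randomized exchanges were used to remove position bias by \citet{radlinski}, and \citet{oosterhuis} weight a pair using the probability of the exchanged ranking. The recursion for $W$ is the CUSUM rule of \citet{page}. Spreading a difference over the links of many paths is familiar from the analysis of Markov chains \citep{sinclair}.

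\section{Conclusion}
We have shown that online ranking with an unknown and changing click model has minimax dynamic regret $\sqrt{KLST}$ under abrupt change and $(K^2LV)^{1/3}T^{2/3}$ under gradual change, up to logarithmic factors and in the ranges of Theorem~\ref{thm:lower}. One algorithm attains both without knowing $S$ or $V$. The result concerns rates: the constants and the power of the logarithm are large, and we report no experiments. It also assumes that the environment is fixed in advance. We leave open whether a change that affects only a few positions can be tracked at a smaller cost.

\appendix
\section{Proofs of Lemmas \ref{lem:geom}, \ref{lem:second} and \ref{lem:price}}

\subsection{Proof of Lemma \ref{lem:geom}}
Let $l,l'$ be linked, and let $i$ lie in another cluster. Then $i$ is comparable with both. It is above both or below both, since otherwise transitivity would make $l,l'$ comparable. Following links in each cluster shows that one of any two clusters lies entirely above the other.

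Now work in one cluster, and write $h_l=Dx_l$ for the distance of $l$ from the maximal items. We claim that
\begin{equation}\label{eq:mono}
i\succ j\ \Longrightarrow\ h_i\le h_j,\qquad\qquad h_j\ge h_i+2\ \Longrightarrow\ i\succ j .
\end{equation}
We prove the first implication by induction on $h_j$. It is vacuous for $h_j=0$. Otherwise $j$ is linked to some $l$ with $h_l=h_j-1$. We cannot have $l=i$ or $l\succ i$, as then $l\succ j$. If $i\succ l$, induction applies. If $i$ is linked to $l$, then $h_i\le h_l+1=h_j$. For the second implication, such $i$ and $j$ cannot be linked, and the first implication excludes $j\succ i$.

(a) Two distinct items of equal height are at distance at most $2$. Indeed, suppose that $i\succ j$ and $h_i=h_j$. Then $h_j\ge1$, and we take $l$ as above. Now $i\succ l$ is excluded by \eqref{eq:mono}, so $l$ is linked to both. In general, walk from the item of greater height towards the maximal items until the heights agree. This gives $\dist(i,j)\le|h_i-h_j|+2$. If $l$ is on a shortest path, then $(h_l-h_i)+(h_l-h_j)\le\dist(i,j)$, so $h_l\le\max\{h_i,h_j\}+1$.

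(b) A sound order has a linear extension that begins with $1,\dots,K$. Let $l$ be the item in position $r$ of this extension. It lies in the cluster of position $r$. By \eqref{eq:mono}, it comes after all items $j$ of that cluster with $h_j\le h_l-2$, and before all those with $h_j\ge h_l+2$. So $|x_l-H_r|\le1/D$. As $H_r$ is a multiple of $1/D$,
\[
y_r-1\le x_l\le y_r+1 .
\]
For $l=r=i\in\Gamma_k$ this gives the first statement. If $l$ is in the cluster of position $k$ and $x_l<y_k-1$, then $y_r<y_k$. So $r<k$ and $l=r$. \qed

\subsection{Proof of Lemma \ref{lem:second}}
Put $\beta_k=\exp\bigl(\min\{(Z_k-y_k)^+,\Lambda+1\}\bigr)$ and $m_k=\max_{i\in\Gamma_k}|B(i)|$.

\emph{Step 1: one path.} Fix $k\in[K]$, a test $\tau=(i,j,i,l,l')$ with $i\in\Gamma_k$, and $P\in\mathcal P_k$. Write $\Psi=\Psi_{P,q}$, where $l=l_q$. A change of variables gives
\begin{equation}\label{eq:ratio}
\E\Bigl[\chi_k\Bigl(\frac{f(\Psi^{-1}z)}{f(z)}\Bigr)^2\ind{A(k)=l}\Bigr]
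=\E\Bigl[\chi_k\frac{f(z)}{f(\Psi z)}\ind{A(k)=j}\Bigr].
\end{equation}
Under $\Psi$, item $l$ receives the key of $j$, and $l_s$ receives the key of $l_{s+1}$ for $s<q$. Thus
\[
\frac{f(z)}{f(\Psi z)}=\frac{f_j(z_j)}{f_l(z_j)}\,M,\qquad
M=\prod_{s<q}\frac{f_{l_{s+1}}(z_{l_{s+1}})}{f_{l_s}(z_{l_{s+1}})}.
\]

Since $P\in\mathcal P_k$, both $x_j$ and $x_l$ are at least $y_k-1$. Lemma~\ref{lem:geom} gives $x_i\le y_k+1\le x_j+2$, and so $x_l\le x_j+3$. The logarithm of $f_j(z_j)/f_l(z_j)$ is $|z_j-x_l|-|z_j-x_j|$. It is at most $3$ if $z_j\le x_l$, and at most $z_j-y_k+1$ otherwise. When $A(k)=j$ we have $z_j=Z_k$, so $\chi_kf_j(z_j)/f_l(z_j)\le e^3\beta_k$.

Next, $\ln M$ is a sum of at most $Q$ independent terms $\zeta$, with $|\zeta|\le1/D$ and $\E e^{-\zeta}=1$. Hoeffding's lemma gives $\E\zeta\le1/(2D^2)$, so $\E\ln M\le Q/(2D^2)\le1/2$. By Hoeffding's inequality,
\[
\Pb(M>e)\le\exp\bigl(-D^2/(8Q)\bigr)=e^{-6\Lambda}.
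\]
Also $\beta_kM\le e^{\Lambda+1}e^{Q/D}=e^{5\Lambda+1}$ always. Hence \eqref{eq:ratio} is at most
\begin{equation}\label{eq:onepath}
e^4\bigl(\E[\beta_k\ind{A(k)=j}]+e^{-\Lambda}\bigr).
\end{equation}

\emph{Step 2: summing over tests.} By the Cauchy--Schwarz inequality,
\[
w_k(z)^2\le\frac{\phi(\tau)}{|\mathcal P|}\sum_{P\in\mathcal P_k}\Bigl(\frac{f(\Psi_{P,q}^{-1}z)}{f(z)}\Bigr)^2 .
\]
The definition of the price gives $\phi(\tau)/p(\tau)\le|B(i)|\le m_k$. Insert these bounds and \eqref{eq:onepath} into \eqref{eq:stake}, and sum over $(l,l')$. Each path is counted at most $Q$ times, so for fixed $k$, $i\in\Gamma_k$ and $j$,
\[
\sum_{l,l'}\frac{p(\tau)}\eta\,\E\bar\lambda_k^2\le\frac{e^4\eta Qm_k}{\gamma_k^2}\bigl(\E[\beta_k\ind{A(k)=j}]+e^{-\Lambda}\bigr).
\]
Sum over $j$, $i$ and $k$, using $Le^{-\Lambda}\le1\le\beta_k$. The quantity in the lemma is at most
\begin{equation}\label{eq:sum}
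2e^4\eta Q\sum_{k\le K}\frac{m_k\,\E\beta_k}{\gamma_k}.
\end{equation}

\emph{Step 3: summing over positions.} Fix a cluster and an integer $y$. The positions $k\le K$ of this cluster with $y_k=y$ form an interval, say $k_0<k\le k_1$. Let $\psi(s)=\exp(\min\{(s-y)^+,\Lambda+1\})-1$. This function is non-negative and non-decreasing, and $\psi(s)\le\min\{e^{s-y},e^{\Lambda+1}\}$. A standard Laplace variable $\xi$ has $\E\min\{e^\xi,e^b\}=(2b+3)/4$ for $b\ge0$. It follows that
\begin{align*}
\E\psi(z_l)&\le e(2\Lambda+3)/4\le3\Lambda&&\text{if }x_l\le y+1,\\
\E\psi(z_l)&\le e^{-\Lambda}(4\Lambda+5)/4\le2\Lambda/L&&\text{if }x_l\le y-\Lambda .
\end{align*}

Take $k\in(k_0,k_1]$. The positions $r\le k$ of the cluster hold its smallest keys. So the sum of $\psi(Z_r)$ over these positions is at most the sum of $\psi(z_l)$ over the same number of items of smallest height. These items have heights $H_r\le y+1$, and $H_r\le y-\Lambda$ when $r\notin\Gamma_k$. Therefore
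\[
\sum_{k_0<r\le k}\E\beta_r\le\gamma_k+3\Lambda\gamma_k+2\Lambda\le6\Lambda\gamma_k .
\]
On this interval $\gamma_{k+1}=\gamma_k+1$. Summation by parts gives
\[
\sum_{k_0<k\le k_1}\frac{\E\beta_k}{\gamma_k}\le6\Lambda\Bigl(1+\sum_{k_0<k<k_1}\frac1{\gamma_k+1}\Bigr)\le6\Lambda(1+\ln K).
\]
By Lemma~\ref{lem:geom}(b) and $Q/D=4\Lambda$, each of these $m_k$ is at most the number of items of the cluster whose height is within $5\Lambda+1$ of $y$. An item is counted for at most $10\Lambda+3$ values of $y$. So the sum in \eqref{eq:sum} is $O(\Lambda^3L)$. Since $Q=O(\Lambda^3)$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:price}}
We use the following fact twice. Consider a decreasing sequence of sets, the first of size at most $M$. For an element $\omega$ of the first set, let $n(\omega)$ be the size of the last set that contains it. Then
\begin{equation}\label{eq:harm}
\sum_\omega\frac1{n(\omega)}\le1+\ln M .
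\end{equation}
Indeed, if the elements are listed from the last to leave to the first, the $s$th has $n(\omega)\ge s$.

Fix $i\le K$. Links are only removed, so the balls $B(i)$ decrease with time. Let $n_i(j)$ be the size of the last ball that contains $j$. Next fix $j$ and $d\le Q$. During the rounds in which $\dist(j,i)=d$, the set $\mathcal P(j,i)$ decreases, and it has at most $L^Q$ elements. For a path $P$ that belongs to it at some time, let $n(P)$ be the size of the last such set that contains $P$. In every round,
\[
\frac{\phi(\tau)}{|B(i)|}\le\frac1{n_i(j)}\sum_{P\text{ stepping from $l$ to }l'}\frac1{n(P)},
\]
where $P$ ranges over the paths that ever belong to $\mathcal P(j,i)$. The right side does not depend on the round, so it also bounds $p(\tau)$. A path has at most $Q$ steps, and there are $Q$ possible lengths. By \eqref{eq:harm},
\[
\sum_{\tau\in\mathcal T}p(\tau)\le K(1+\ln L)\cdot Q\cdot Q(1+Q\ln L)=O(\Lambda^{11}K).\qed
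\]

\end{document}
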